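# THE CONVERGENCE OF SEQUENTIAL MONTE CARLO ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper gives a short proof of Halton's theorem on the convergence with probability one of the secondary estimates in a sequential Monte Carlo process. The proof takes the mean of one series of non-negative terms and splits one sum in two; it assumes no independence. The same argument shows that, for non-random weights whose maximum tends to zero, a convergent weighted series of mean square errors is enough. Among conditions given by non-increasing bounds on these errors, this one is best possible when the estimators may be arbitrarily correlated.

**1. *Primary and secondary estimates.*** By a sequence of *primary estimates* of a number $\theta$ we mean real random variables $f_1,f_2,\ldots$, of finite variance, defined on one probability space. In a sequential process, each is constructed with the help of its predecessors, and we allow this dependence to be of any kind. Means and variances are taken over the whole process,\* and $f_m$ is *unbiased* if $\operatorname{mean}(f_m)=\theta$.

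The *secondary estimates* are formed from given constants $v_n$, with $v_1=1$ and $0\leqslant v_n\leqslant1$, by the rule

$$F_1=f_1,\qquad F_n=v_nf_n+(1-v_n)F_{n-1}.\tag{1}$$

By induction,

$$F_n=\sum_{m=1}^n w_m^{(n)}f_m,\qquad w_m^{(n)}=v_m\prod_{j=m+1}^n(1-v_j),\qquad \sum_{m=1}^n w_m^{(n)}=1.\tag{2}$$

Write $u_n=\max_m w_m^{(n)}$. Since every factor $1-v_j$ lies between 0 and 1, each weight has two upper bounds:

$$0\leqslant w_m^{(n)}\leqslant u_n,\qquad w_m^{(n)}\leqslant v_m.\tag{3}$$

\* If the unbiasedness and a fixed bound on the variance hold for every outcome of the earlier stages, then, by averaging, they also hold in this sense.

**2. *Convergence with probability one.*** The general convergence theorem of Halton's paper (**3**) is its Theorem 1, on which the convergence with probability one of all three of its sequential methods is based. It is the case $r>2t+1$ of

THEOREM 1. *Let the $f_m$ be unbiased estimators of $\theta$, let the $F_n$ be given by* (1), *and let $u_n\to0$. Suppose that $\sum_{m=1}^\infty v_mm^{-t}$ converges and that $\operatorname{var}(f_m)=O(m^{-r})$, where $r\geqslant2t$. Then $F_n\to\theta$ with probability one.*

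*Proof.* Put $e_m=|f_m-\theta|$. For some constant $B$, we have $\operatorname{mean}(e_m)\leqslant\sqrt{\operatorname{var}(f_m)}\leqslant Bm^{-t}$. A series of non-negative functions may be integrated term by term,† so

$$\operatorname{mean}\Big(\sum_{m=1}^\infty v_me_m\Big)\leqslant B\sum_{m=1}^\infty v_mm^{-t}<\infty.\tag{4}$$

Hence $\sum v_me_m$ converges with probability one. Take any outcome for which it does. By (2) and (3), for $n>k$,

$$|F_n-\theta|\leqslant\sum_{m=1}^n w_m^{(n)}e_m\leqslant u_n\sum_{m=1}^k e_m+\sum_{m=k+1}^\infty v_me_m.\tag{5}$$

The last sum can be made as small as we please by the choice of $k$. With $k$ fixed, the term before it tends to zero as $n\to\infty$. This proves the Theorem.

† This is Beppo Levi's monotone convergence theorem; see Halmos (**2**), § 27.

**3. *Comparison with earlier arguments.*** The proof in (**3**) has two parts. The first shows that $\sum v_m(f_m-\theta)$ converges with probability one, by Chebyshev's inequality, an infinite product of probabilities, an integral estimate of that product, and Cauchy's criterion. The second passes from this series to $F_n$, by a limit theorem for weighted averages of its partial sums and a summation by parts. Here (4) replaces the first part and (5) the second.

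The second part is a form of Kronecker's lemma: if $\sum x_m$ converges and $0<A_n\uparrow\infty$, then $A_n^{-1}\sum_{m\leqslant n}A_mx_m\to0$. This lemma remains the standard means of treating the recursion (1).‡ The shortest other route known to me therefore starts from (4) and then appeals to it. One finds the last index $l$ with $v_l=1$, checks that $A_n=1/w_l^{(n)}$ increases to infinity, and rewrites $F_n-\theta$ as $A_n^{-1}\sum_{m=l}^nA_mv_m(f_m-\theta)$. The summation by parts and the averaging of partial sums are still present, inside the usual proof of the lemma.

Those steps allow for cancellation in the series, and (4) shows that no cancellation is needed. The inequality (5) dispenses with all of them. It applies, in fact, to any weights which have sum one and satisfy (3), whether or not they come from a recursion.

Both devices in § 2 are classical. Term-by-term integration is a familiar way of proving convergence without independence, and the split in (5) is the usual proof of Tannery's theorem (dominated convergence for series), known also as a route to Kronecker's lemma for non-negative terms.§ What is offered here is the observation that they suffice for the whole of Halton's theorem.

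‡ See Szabłowski (**9**), Lemma 4, and Karandikar, Rao, and Vidyasagar (**6**), Lemma 10. For simple averages of sequential estimators, see also Bibaut, Luedtke, and van der Laan (**1**). Halton returned to sequential Monte Carlo in later work, including (**4**, **5**), whose full texts I have not been able to consult.

§ For a version of the non-negative lemma valid for multiple series, see Klesov and Molchanov (**7**), Lemma 4.1.

**4. *The weakening of the hypotheses.*** Nothing in this section or the next is needed for Theorem 1. If we apply its proof to the squares of the errors, we obtain

THEOREM 2. *Let the $F_n$ be given by* (1), *with $u_n\to0$. If the $f_m$, biased or not, satisfy*

$$\sum_{m=1}^\infty v_m\operatorname{mean}\{(f_m-\theta)^2\}<\infty,\tag{6}$$

*then $F_n\to\theta$ with probability one.*

*Proof.* By (6), the series $\sum v_me_m^2$ has a finite mean, and so converges with probability one. By Cauchy's inequality, (2), and (3), for $n>k$,

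$$(F_n-\theta)^2\leqslant\sum_{m=1}^n w_m^{(n)}e_m^2\leqslant u_n\sum_{m=1}^k e_m^2+\sum_{m=k+1}^\infty v_me_m^2.$$

Letting first $n$ and then $k$ tend to infinity, we obtain the Theorem.

Thus $r\geqslant t$ is enough in Theorem 1. This condition is weaker than $r\geqslant2t$, because $t$ is necessarily positive. Indeed, (2) and (3) give $1\leqslant ku_n+\sum_{m>k}v_m$. Letting $n\to\infty$, we see that every tail of $\sum v_m$ is at least 1, so that this series diverges.

In the other direction, we have

THEOREM 3. *Let the $v_m$ be as in* (1), *let $b_1\geqslant b_2\geqslant\ldots>0$, and suppose that $\sum v_mb_m$ diverges. Then there are unbiased estimators $f_m$, in general correlated, with $\operatorname{var}(f_m)\leqslant b_m$, for which the probability that $F_n\to\theta$ is zero.*

*Proof.* By a change of scale, we may take $b_1=1$. Then $\sum v_m$ diverges, and, since $v_m\leqslant1$, we can divide the positive integers into consecutive finite blocks $I_1,I_2,\ldots$ with

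$$1\leqslant\sum_{m\in I_j}v_m\leqslant2.$$

Let $n_j$ be the last member of $I_j$, and put $\beta_j=b_{n_j}$. Since $\sum_{m\in I_{j+1}}v_mb_m\leqslant2\beta_j$, the series $\sum\beta_j$ diverges.

Take independent variables $\eta_j$, equal to $+1$ and $-1$ with probability $\tfrac12\beta_j$ each, and otherwise zero. Put $f_m=\theta+\eta_j$ for $m\in I_j$. Then $f_m$ is unbiased, and its variance is $\beta_j\leqslant b_m$. By (1), for $j\geqslant2$,

$$F_{n_j}-\theta=\pi_j(F_{n_{j-1}}-\theta)+(1-\pi_j)\eta_j,\qquad \pi_j=\prod_{m\in I_j}(1-v_m)\leqslant\exp(-1).$$

Hence $F_n\to\theta$ implies $\eta_j\to0$, that is, $\eta_j=0$ for all $j$ from some $J$ onwards. For each $J$, the last event has probability $\prod_{j\geqslant J}(1-\beta_j)=0$, and the Theorem follows.

The construction depends on correlation within the blocks. No such necessity is asserted for uncorrelated estimators.

**5. *The three sequential methods.*** Halton's methods for linear equations use the weights‖

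$$w_m^{(n)}=m^p\Big/\sum_{j=1}^n j^p,\qquad v_n=w_n^{(n)}\qquad(p\geqslant0).\tag{7}$$

For these, Theorem 2 yields

THEOREM 4. *For the weights* (7), *if $\operatorname{mean}\{(f_m-\theta)^2\}=O(m^{-r})$ for some $r>0$, then $F_n\to\theta$ with probability one.*

*Proof.* Since $\sum_{j=1}^n j^p\geqslant\int_0^n x^p\,dx$, we have $u_n=v_n\leqslant(p+1)/n$. Thus $u_n\to0$, and the terms of (6) are $O(m^{-1-r})$, which proves the Theorem.

We may compare this with the conclusions drawn in (**3**). The following remarks are conditional on the error bounds given there, which are not re-derived here; those for the first two methods were obtained by neglecting higher powers of the errors.

(i) In the first method, with stopping probabilities $O(m^{-q})$, the variance bound has $r=\min(q,2p+2)$. Convergence with probability one then follows for $q>0$, where Theorem 5 of (**3**) requires $q>1$.

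(ii) In the second method, the bounds on bias and variance together give $r=2(1-C)(p+1)$, where $C$ is the constant of Theorem $7_{\mathscr R}$ of (**3**). Convergence with probability one then follows for $C<1$, where Theorem 8 of (**3**) requires $C<1-\tfrac12(p+1)^{-1}$. The bias needs no separate treatment.

(iii) In the third method, under the hypothesis of Theorem 10 of (**3**), the variance bounds decrease geometrically. The convergence asserted in that theorem then follows from Theorem 4 with $p=0$.

‖ On the efficiency of such weights for unbiased, uncorrelated estimates, see Owen and Zhou (**8**).
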